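# A Short Proof of the Poisson Limit for Predictive Correlation Screening, and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Poisson limit theorem on which Firouzi, Rajaratnam and Hero base Predictive Correlation Screening. The mean number of discoveries is obtained from a pointwise inequality, and the limit law from a first-order differential inequality for a generating function. Neither inclusion–exclusion nor the Chen–Stein theorem is needed. As printed, the original statement is false for some growth rates of the number of responses and of the sparsity level. We prove it for exactly those rates at which it is true, and give counterexamples for all the others. The proof also allows denser dependence in the balanced case, and yields convergence in distribution of the number of discoveries.

## I. Introduction

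Suppose that $p$ regressors and $q$ responses are observed on $n$ samples, where $n$ is fixed and $p$ is large. Each variable is represented by a unit vector in $\mathbb R^{n-1}$, called its score. A regressor is declared a discovery if its score has an inner product of magnitude at least $\rho$ with the scores of at least $\delta$ responses. To calibrate this rule one needs the distribution of the number $N$ of discoveries. The main theorem of Firouzi, Rajaratnam and Hero [1, Prop. 1] computes $\Lambda=\lim E[N]$ as $\rho\to1$ and asserts that, under weak dependence,
$$P(N>0)\to 1-\exp(-\Lambda).\tag{1}$$
The p-values of Predictive Correlation Screening are derived from (1).

The proof in [1] follows earlier work on correlation and hub screening [2], [3]. It expands the indicator of a discovery by inclusion–exclusion and bounds the remaining terms of all orders. It then applies the Chen–Stein theorem [4], [5] to the number of stars in a bipartite graph. A version for a single response appears in [6]. We know of no other proof for general $q$ and $\delta$. Related limit theorems for independent points are given in [7], [8].

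Like [1], we count stars. Unlike [1], we never look at more than two stars at once, and we invoke no approximation theorem. We show that the generating function $G$ of the star count nearly satisfies $G'=\lambda G$, and we integrate. The ingredients are classical. The three-term splitting of $G'-\lambda G$ is Chen's local decomposition [4], [5], [9], applied to a power function, so that there is no Stein equation to solve or estimate. The formula for $G'$ is the usual size-bias identity [10]. Using an approximate differential equation for a transform is Tikhomirov's device from normal approximation [11]. Integrating out the leaves of a forest is standard for random geometric graphs [12].

The statement in [1] cannot be proved without a correction. Take independent uniform scores and $q=\delta=2$. All hypotheses of [1, Prop. 1] hold, and $\Lambda>0$ at the critical threshold. However, a discovery forces the two response scores to be almost parallel, so $P(N>0)\to0$. The gap in [1] is that its Chen–Stein neighborhood of a star omits most of the stars that share a vertex with it. In the one-population problem, Wei, Rajaratnam and Hero [13] showed that such overlaps lead to compound Poisson limits.

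We obtain three results. First, we prove the mean formula for every $q$, and a Poisson limit for $N$ under an explicit growth condition. Second, we show that this growth condition is necessary for a theorem under these hypotheses. Third, for uniform scores with a sparse dependency graph, we show that the sparsity condition of [1] suffices whenever (1) holds for independent uniform scores. This includes the single-response case used in the applications in [1]. The results of [1] on support recovery and sample allocation are not treated here.

Section II sets up the screening problem, and Section III states the limit theorem. Section IV determines its range of validity, and Section V concludes. All proofs are in Section VI.

## II. Bipartite screening problem

Fix integers $n>2$ and $\delta\ge1$. Let $U^x_1,\dots,U^x_p$ and $U^y_1,\dots,U^y_q$, with $q\ge\delta$, be random points of the unit sphere $S_{n-2}\subset\mathbb R^{n-1}$. Form a bipartite graph by joining vertex $i$ of part $x$ to vertex $j$ of part $y$ when $|(U_i^x)^TU_j^y|\ge\rho$. If $d_i$ is the degree of vertex $i$ of part $x$, then
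$$N=\#\{i:d_i\ge\delta\}.$$

A *star* $\alpha$ consists of one vertex of part $x$, its center, and $\delta$ vertices of part $y$, its leaves. It is *present* if the center is joined to every leaf. Let $\mathcal C$ be the set of all $p\binom q\delta$ stars, and let $I_\alpha$ indicate that $\alpha$ is present. Put
$$\pi_\alpha=E[I_\alpha],\qquad W=\sum_{\alpha\in\mathcal C}I_\alpha=\sum_{i=1}^p\binom{d_i}{\delta},\qquad \lambda=E[W].$$

Let $\sigma$ be the uniform probability measure on $S_{n-2}$, and let $r=\sqrt{2(1-\rho)}$. The set $\{v:|u^Tv|\ge\rho\}$ consists of the points within distance $r$ of $u$ or of $-u$. Its $\sigma$-measure does not depend on $u$, and equals
$$P_0=a_n\int_\rho^1(1-z^2)^{(n-4)/2}\,dz\ \sim\ \frac{a_n}{n-2}(1-\rho^2)^{(n-2)/2}\qquad(\rho\to1),$$
where $a_n=2\Gamma(\frac{n-1}2)/\big(\sqrt\pi\,\Gamma(\frac{n-2}2)\big)$. This is the constant of [3, Sec. 4]. In [1], $a_n$ is misidentified as the area of the sphere.

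## III. Asymptotic theory

Limits are taken as $p\to\infty$, possibly along a subsequence. The threshold $\rho$, the number $q$, the integer sparsity level $k\ge1$ and the law of the scores may all depend on $p$. As in [1], we assume throughout that
$$p^{1/\delta}q\,(1-\rho^2)^{(n-2)/2}\to e_{n,\delta}<\infty,\tag{2}$$
and we write
$$\xi=p\binom q\delta P_0^\delta,\qquad \kappa=\frac1{\delta!}\Big(\frac{e_{n,\delta}\,a_n}{n-2}\Big)^\delta.$$
By (2), $r\to0$ and
$$\xi=(\kappa+o(1))\prod_{j=0}^{\delta-1}\Big(1-\frac jq\Big),\qquad qP_0=O(p^{-1/\delta}),\qquad pP_0=O(p^{1-1/\delta}/q).\tag{3}$$

All densities are taken with respect to products of $\sigma$. Let $\bar f(u,v_1,\dots,v_\delta)$ be the joint density of the scores of a star, center first, averaged over all stars and all sign changes of the arguments. The functional $J$ of [1] is then
$$J_p=\int\bar f(u,u,\dots,u)\,d\sigma(u).$$

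The densities in [1] are bounded and differentiable, and the proof there treats the bounds on them and on their gradients as constants. We need only the following consequences.

**(A1)** Any $2\delta+2$ or fewer scores have a joint density bounded by a constant $M\ge1$ that does not depend on $p$.

**(A2)** The supremum $\omega_p$ of $|\bar f(u,v_1,\dots,v_\delta)-\bar f(u,u,\dots,u)|$ over all arguments with $\max_j\|v_j-u\|\le r$ tends to zero.

To measure dependence, attach to each star a vertex set $D_\alpha\supseteq\alpha$, with $\max_\alpha|D_\alpha|=O(k)$. In [1] this set is formed from the neighbors of the center (in Sec. III) or of all vertices of the star (in the Appendix). We allow any choice. Let $f_\alpha$ be the density of the scores of $\alpha$, and let $f_{\alpha\mid\mathrm{out}}$ be their conditional density given the scores outside $D_\alpha$. The average dependency coefficient is
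$$\|\Delta\|_1=\frac1{|\mathcal C|}\sum_\alpha\Delta_\alpha,\qquad \Delta_\alpha=\big\|(f_{\alpha\mid\mathrm{out}}-f_\alpha)/f_\alpha\big\|_\infty.$$

Our main result is the corrected form of [1, Prop. 1].

**Proposition 1.** *Assume (2), (A1), (A2) and $J_p\to J$.*

*(a) We have $E[N]-\xi J_p\to0$. In particular, if $\delta=1$ or $q\to\infty$, then $E[N]\to\Lambda=\kappa J$.*

*(b) Suppose in addition that $\|\Delta\|_1\to0$ and*
$$k=o(\min\{p,q\}),\qquad p^{1-1/\delta}=o(q).\tag{4}$$
*Then $N$ converges in distribution to a Poisson variable with mean $\Lambda$. In particular, (1) holds.*

Part (b) rests on the following inequality for finite $p$, in which $D_\alpha$ need only meet $\alpha$.

**Lemma 1.** *Assume (A1). For each star $\alpha$, let $D_\alpha$ be any vertex set that meets $\alpha$, and put*
$$\varepsilon_\alpha=E\big|E[I_\alpha\mid\text{scores outside }D_\alpha]-\pi_\alpha\big|.$$
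*Let $s$ be the fraction of ordered pairs $(\alpha,\beta)\in\mathcal C^2$ for which $\beta$ meets $D_\alpha$. Then, for $0\le t\le1$,*
$$\big|E[t^W]-e^{\lambda(t-1)}\big|\le\sum_\alpha\varepsilon_\alpha+2M^2\xi^2s+\mathbf 1_{\{\delta\ge2\}}M\xi(\delta p+q)P_0.\tag{5}$$

## IV. Range of validity

In place of (4), the condition assumed in [1] is
$$k=o\big((p^{1/\delta}q)^{1/(\delta+1)}\big).\tag{6}$$
When $q$ is of order $p$, (6) requires $k=o(p^{1/\delta})$, while (4) requires only $k=o(p)$. When $p$ and $q$ are very unequal, (6) can hold although (4) fails. The next proposition shows that the theorem is then false, so that no valid growth rate is lost in passing to (4). The case $e_{n,\delta}=0$ is excluded because there $E[N]\to0$, and (1) is immediate.

**Proposition 2.** *Let $q$, $k$ and $\rho$ satisfy (2) with $e_{n,\delta}>0$, and suppose that (4) fails. Then, along a subsequence, there are scores satisfying (A1), (A2) and $\|\Delta\|_1=0$ for which $J_p$ converges, $E[N]$ has a limit $\Lambda$, and*
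$$\limsup P(N>0)<1-\exp(-\Lambda).$$
*If $\delta\ge2$ and the second condition in (4) fails, the scores can be taken independent and uniform.*

Uniform scores allow a weaker condition on $k$. Say that the scores are *$k$-sparse* if there is a graph on the $p+q$ vertices, with closed neighborhoods of size at most $k$, such that each score is independent of the family of scores outside its closed neighborhood. For example, the correlation scores of i.i.d. Gaussian samples are uniform. They are $k$-sparse if the joint covariance matrix has at most $k$ non-zero entries per row.

**Proposition 3.** *Assume (2) and (A1), and let the scores be uniform and $k$-sparse. Suppose that one of the following holds:*

*(i) $\delta=1$ and $k=o(\max\{p,q\})$;*

*(ii) $\delta\ge2$, $k=o(q)$ and $p^{1-1/\delta}=o(q)$.*

*Then $E[N]\to\kappa$, and $N$ converges in distribution to a Poisson variable with mean $\kappa$.*

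In both cases the condition on $k$ follows from (6). In case (i) this is because $\sqrt{pq}\le\max\{p,q\}$. In case (ii) we have $p^{1/\delta}\le p^{1-1/\delta}=o(q)$, so (6) gives $k^{\delta+1}=o(q^2)$. Case (i) includes $q=1$.

## V. Conclusion

The Poisson limit for Predictive Correlation Screening follows from a bound on the probability of a forest and the integration of one differential inequality. The argument also identifies the growth rates for which the limit is valid. With uniform, sparsely dependent scores, screening at degree $\delta=1$ is correctly calibrated for any number of responses. Screening at degree $\delta\ge2$ is correctly calibrated only when $q$ grows faster than $p^{1-1/\delta}$.

## VI. Appendix

We use one geometric fact. If $m$ potential edges form a forest on at most $2\delta+2$ vertices, then
$$P(\text{all $m$ edges are present})\le MP_0^m.\tag{7}$$
Indeed, for independent uniform scores the probability is exactly $P_0^m$, as one sees by integrating out one leaf at a time. Assumption (A1) costs a factor of at most $M$.

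*Proof of Lemma 1:* Let $G(t)=E[t^W]$, and let $W_\alpha$ count the present stars that avoid $D_\alpha$. For $0<t\le1$ we have $G'(t)=\sum_\alpha E[I_\alpha t^{W-1}]$. Hence
$$G'(t)-\lambda G(t)=\sum_\alpha E\big[(I_\alpha-\pi_\alpha)t^{W_\alpha}\big]+\sum_\alpha\pi_\alpha E\big[t^{W_\alpha}-t^W\big]+\sum_\alpha E\big[I_\alpha(t^{W-1}-t^{W_\alpha})\big].$$
Every power of $t$ that contributes lies in $[0,1]$. We bound the three sums in absolute value.

The first is at most $\sum_\alpha\varepsilon_\alpha$, because $W_\alpha$ depends only on the scores outside $D_\alpha$.

In the second, $W_\alpha\ne W$ requires a present star $\beta$ that meets $D_\alpha$. There are $s|\mathcal C|^2$ possible pairs $(\alpha,\beta)$, and $\pi_\alpha\pi_\beta\le M^2P_0^{2\delta}$ by (7). So this sum is at most $M^2\xi^2s$.

In the third, a non-zero contribution requires $\alpha$ to be present together with a star $\beta\ne\alpha$ that meets $D_\alpha$. There are two possibilities.

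- The two stars share at most one vertex. They then form a forest with $2\delta$ edges, so by (7) such pairs contribute at most $M\xi^2s$ in total.
- They share two or more vertices, which forces $\delta\ge2$. Since $\beta$ is connected and not contained in $\alpha$, some present edge has exactly one end in $\alpha$. There are at most $\delta p+q$ candidates for this edge, and each forms with $\alpha$ a tree with $\delta+1$ edges. By (7), the total contribution is at most $M\xi(\delta p+q)P_0$.

Thus $|G'-\lambda G|$ is bounded on $(0,1]$ by the right side of (5). Since $G(1)=1$,
$$e^{\lambda(t-1)}-G(t)=\int_t^1e^{\lambda(t-\tau)}\big(G'(\tau)-\lambda G(\tau)\big)\,d\tau.$$
The exponential factor in the integral is at most one, and (5) follows. $\square$

*Proof of Proposition 1:* (a) For every integer $d\ge0$,
$$0\le\binom d\delta-\mathbf 1_{\{d\ge\delta\}}\le(\delta+1)\binom d{\delta+1}.$$
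Put $d=d_i$, sum over $i$, and apply (7). This gives $N\le W$ and, by (3),
$$P(N\ne W)\le E[W-N]\le(\delta+1)\,p\binom q{\delta+1}MP_0^{\delta+1}\le M\xi qP_0\to0.\tag{8}$$

Let $K=\{(u,v_1,\dots,v_\delta):|u^Tv_j|\ge\rho\text{ for all }j\}$. This set is invariant under sign changes, so $\lambda=|\mathcal C|\int_K\bar f\,d\sigma^{\otimes(\delta+1)}$. On $K$, each $v_j$ is within distance $r$ of $u$ or $-u$. Since $\bar f$ is even in each argument, it differs from $\bar f(u,\dots,u)$ by at most $\omega_p$ on $K$. For fixed $u$, the section of $K$ has measure $P_0^\delta$. Therefore $|\lambda-\xi J_p|\le\xi\omega_p\to0$. Together with (8) and (3), this proves (a).

(b) Condition (4) forces $q\to\infty$, so $\lambda\to\Lambda$. We have $\varepsilon_\alpha\le\pi_\alpha\Delta_\alpha$, and any given vertex belongs to a fraction at most $\delta/\min\{p,q\}$ of the stars. Hence
$$\sum_\alpha\varepsilon_\alpha\le M\xi\|\Delta\|_1,\qquad s=O\big(k/\min\{p,q\}\big).$$
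By (3) and (4), the right side of (5) tends to zero. Using (8), we obtain $E[t^N]\to e^{\Lambda(t-1)}$ for all $t\in[0,1]$. This is convergence in distribution, and $t=0$ gives (1). $\square$

This completes the proof of the main theorem. The remaining proofs concern its range of validity.

*Proof of Proposition 2:* In both examples below there is a $\sigma$-field $\mathcal F$ such that the $y$-scores are $\mathcal F$-measurable and, given $\mathcal F$, the $x$-scores are independent with densities at most $3/2$. We pass to a subsequence along which $J_p$ converges and $E[N]\to\Lambda$.

Put $V_i=P(d_i\ge\delta\mid\mathcal F)\le\frac32qP_0$ and $L=\sum_iV_i=E[N\mid\mathcal F]$. Then
$$0\le e^{-L}-\prod_i(1-V_i)\le\sum_iV_i^2\le\tfrac32qP_0L,$$
so $P(N=0)=E[e^{-L}]+o(1)$. The function $\psi(z)=e^{-z}-e^{-\Lambda}+e^{-\Lambda}(z-\Lambda)$ is convex and non-negative, and it vanishes only at $\Lambda$. For $B\in\mathcal F$ of positive probability, Jensen's inequality gives
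$$P(N=0)-e^{-\Lambda}=E[\psi(L)]+o(1)\ge P(B)\,\psi\big(E[N\mid B]\big)+o(1).$$
It therefore suffices to find $B\in\mathcal F$ such that $P(B)$ and $|E[N\mid B]-E[N]|$ stay bounded away from zero. Note that $\xi$ is bounded away from zero by (3).

*Case 1: the first condition in (4) fails.* Along a subsequence, $k\ge c\min\{p,q\}$ for some $c\in(0,1]$. Mark $\min\{k,p,q\}$ vertices in the smaller part, choosing either part if $p=q$. Let $S=\pm1$ be a fair sign, and let $h(u)=(u_1^2-u_2^2)/2$. Given $S$, take the scores independent, with density

- $1+Sh$ at the marked vertices,
- $1$ at the other vertices of that part,
- $1+h$ at every vertex of the opposite part.

Assumptions (A1) and (A2) hold, also conditionally on $S$. If $\alpha$ contains a marked vertex, let $D_\alpha$ be $\alpha$ together with all marked vertices. Otherwise let $D_\alpha=\alpha$. Then $\|\Delta\|_1=0$. Let $\mathcal F$ be generated by $S$ and the $y$-scores, and let $B=\{S=1\}$.

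Write $J_p^\pm$ for the value of $J_p$ given $S=\pm1$. The difference $J_p^+-J_p^-$ is an average over stars. A star with $b$ marked vertices and $m\ge1$ vertices in the opposite part contributes
$$\int\big[(1+h)^b-(1-h)^b\big](1+h)^m\,d\sigma\ge2b\int h^2\,d\sigma.$$
To see the inequality, expand in powers of $h$. All coefficients are non-negative, that of $h^2$ is $2bm$, and odd powers integrate to zero by exchanging $u_1$ and $u_2$. The average of $b$ is at least $c$. The estimates in the proof of Proposition 1(a), applied given $S$, now yield
$$E[N\mid B]-E[N]=\tfrac12\xi(J_p^+-J_p^-)+o(1)\ge c\,\xi\int h^2\,d\sigma+o(1).$$

*Case 2: the second condition in (4) fails.* If $\delta=1$, then $q$ is bounded along a subsequence and Case 1 applies. So let $\delta\ge2$, with $q=O(p^{1-1/\delta})$ along a subsequence. Take independent uniform scores and $D_\alpha=\alpha$, and let $\mathcal F$ be generated by the $y$-scores.

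For a set $T$ of $\delta$ responses, let $A_T$ be the event that some unit vector $u$ satisfies $|u^TU_j^y|\ge\rho$ for all $j\in T$. Let $B$ be the event that no $A_T$ occurs. Then $E[N\mid B]=0$, while $E[N]=\xi+o(1)$. It remains to bound $P(B)$ from below.

We use the Lovász local lemma [14, Lemma 5.1.1] in the following form. Suppose that each of $m$ events has probability at most $z(1-z)^D$, where $0<z<1$, and is independent of the family formed by all but at most $D$ of the others. Then none of them occurs with probability at least $(1-z)^m$.

On $A_T$, every score in $T$ is within distance $2r$ of the first one or of its negative. Hence $P(A_T)\le CP_0^{\delta-1}$ for a constant $C$. Take $z=2CP_0^{\delta-1}$, $D=\delta q^{\delta-1}$ and $m=\binom q\delta$. By (3),
$$zD=O\big((qP_0)^{\delta-1}\big)\to0,\qquad zm=O\big(q\,(qP_0)^{\delta-1}\big)=O\big(q/p^{1-1/\delta}\big)=O(1).$$
For large $p$ the local lemma therefore applies, and $P(B)\ge(1-z)^m\ge e^{-2zm}$ is bounded away from zero. $\square$

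*Proof of Proposition 3:* In this proof, neighborhoods refer to the dependency graph. Let $D_\alpha$ be the union of the closed neighborhoods of the leaves of $\alpha$. A star $\beta$ meets $D_\alpha$ only if some leaf of $\alpha$ lies in the closed neighborhood of a vertex of $\beta$. Hence $s\le\delta(\delta+1)k/q$.

Call a star *regular* if no two of its vertices are neighbors. All but a fraction $O(k/q)$ of the stars are regular. Let $\alpha$ be regular. Each of its leaf scores is independent of the family formed by the other leaf scores and the scores outside $D_\alpha$. So the leaf scores are independent and uniform given the scores outside $D_\alpha$, which include that of the center. The conditional probability that $\alpha$ is present is therefore $P_0^\delta$, whence $\pi_\alpha=P_0^\delta$ and $\varepsilon_\alpha=0$.

For the other stars, $\varepsilon_\alpha\le2\pi_\alpha\le2MP_0^\delta$. It follows that
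$$s+\sum_\alpha\varepsilon_\alpha+|\lambda-\xi|=O(k/q).$$
If $\delta=1$, then $W$ is the number of edges and the two parts play symmetric roles. Exchanging them when $p>q$ improves this bound to $O(k/\max\{p,q\})$.

In both cases (i) and (ii), we conclude from (3) that $\lambda\to\kappa$ and that the right side of (5) tends to zero. Inequality (8), which does not use (A2), transfers both conclusions from $W$ to $N$. $\square$
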